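# Exact Computational Universality of Random Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a random recurrent neural network can compute exactly when only its output weights are chosen, a question raised by Cabessa and Strozecki. First, we show that the answer is negative for linear-sigmoid cells: almost every contractive reservoir fails to decide some finite language. Then, we show that it is positive for tanh, and for every other nonlinear activation that is analytic at the origin. Consider a large reservoir with independent Gaussian weights, spectral radius below $1/2$ and small input scale. With probability close to $1$, this one reservoir decides *every* language, by means of two threshold output cells and without feedback. The same holds for any spectral radius below $1$ if each input letter is repeated a constant number of times. Finally, we show that the output weights can be computed from the reservoir and the language. These results concern computability rather than efficiency. The output weights are real numbers, and for almost all languages the computation time is necessarily at least doubly exponential.

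## 1. Introduction

The computational power of a recurrent neural network depends on the nature of its weights. Rational weights yield the power of Turing machines [20]. In polynomial time, real or evolving weights yield the class $\mathbf{P/poly}$ [19, 3]. The gap between $\mathbf P$ and $\mathbf{P/poly}$ is stratified by the Kolmogorov complexity of the weights [1, 4]. In all these results, the network is built for its task, with cells that store stacks and circuits that operate on them.

Echo state networks follow the opposite principle [11]. Their recurrent part, the *reservoir*, is drawn at random and never modified, and only the output weights are adapted to the task. Their universality has been understood in the sense of approximation: a filter with fading memory can be approximated to any accuracy, provided that the reservoir is allowed to grow as the error shrinks [9, 8].

Cabessa and Strozecki close their study with the corresponding question in computability theory [4, Section 7]. They ask whether, under suitable conditions on the reservoir, output weights can be found with high probability that make an echo state network compute a prescribed computable function. There are good reasons to expect a negative answer. A random reservoir has no designed stack or control unit. A contractive one forgets its input at an exponential rate. Moreover, a threshold cell has only finitely many parameters, whereas a language imposes infinitely many constraints.

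In this paper, we show that the answer depends on the activation function. For the linear sigmoid of [4], almost every contractive reservoir misses some finite language (Theorem 2). For tanh, and more generally for nonlinear analytic activations, a large Gaussian reservoir with small input scale is universal with high probability (Theorem 10). The reservoir is drawn once, before the task is known, and it then serves for all languages, computable or not. It reads one letter per step, stays silent until it answers, answers exactly once, and makes no error. If the language is computable, then the output weights are computable from the reservoir (Corollary 12).

The mechanism is the following. Once the input has been read, the state spirals towards a rest point, and the phase of the spiral identifies the whole input word. The nonlinearity copies products of the slowest oscillations into rapidly decaying modes. From these modes, a linear readout can form a quadratic expression that is negative except in an exponentially narrow window around one angle $\vartheta$. Each word is carried past this window by an irrational rotation. We construct $\vartheta$ by diagonalization, so that every word enters the window exactly once, at a position that gives the right answer.

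This paper is organized as follows. Section 2 reviews related works, and Section 3 collects the facts that we use. Section 4 defines the model and proves the negative results. Section 5 analyzes the dynamics of analytic reservoirs. Section 6 proves universality, and Section 7 discusses the scope of the result.

## 2. Related Works

Siegelmann and Sontag established the Turing universality of linear-sigmoid networks [20], and Kilian and Siegelmann extended it to a class of smooth sigmoids [12]. Balcázar, Gavaldà and Siegelmann graded analog networks by the complexity of their weights [1]. Cabessa and Strozecki did so for evolving and stochastic networks [4]. These constructions prescribe the recurrent weights.

Grigoryeva and Ortega proved that echo state networks are universal approximators [9], and Gonon, Grigoryeva and Ortega obtained error bounds for random ones [8]. Maass, Joshi and Sontag showed that fixed circuits become universal when nonlinear functions of their state are fed back [14]. Lewandowski, Machado and Schuurmans obtained universal computation from randomly initialized language models by chaining their autoregressive output [13]. We use no feedback.

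On the negative side, Hammer and Tiňo showed that contractive networks are approximated by machines with finite memory [10]. Paaßen et al. exhibited a regular language that such networks cannot recognize [16]. These arguments use the closeness of the states reached by words with a long common suffix. They do not apply to an exact threshold that may wait before answering, as in the model of [4].

Several ingredients of our proof have precedents. Irrational rotations have been used to give small networks unbounded capacity, with specially chosen activations [21, 22]. The competition between a term $1-\cos t\alpha$ and a smaller term underlies the Diophantine hardness of positivity for linear recurrences, due to Ouaknine and Worrell [15]. We also use the classical linearizing limits of Koenigs and Poincaré, nested intervals as in the construction of Liouville numbers, and a transversality argument in the style of Pollicott and Simon [17]. To our knowledge, exact universality was not known for random reservoirs without feedback.

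## 3. Preliminaries

Let $\Sigma=\{0,1\}$. The entrywise product of vectors is denoted by $\odot$, and left eigenvectors are written as rows. The distance from $x\in\mathbb R$ to $\pi\mathbb Z$ is $\|x\|_\pi$, and the Lebesgue measure of $A\subseteq\mathbb R$ is $|A|$. Densities of sets of integers are asymptotic densities. The letters $c,C$ denote positive constants that may change from line to line. We use the following standard facts.

- **(F1)** A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.
- **(F2)** A family of $N$ affine functions on $\mathbb R^D$ takes at most $(2N+1)^D$ sign patterns.
- **(F3)** If $\alpha,\alpha',\pi$ are linearly independent over $\mathbb Q$, then $(t\alpha,t\alpha')_{t\in\mathbb N}$ is equidistributed modulo $2\pi$.
- **(F4)** Almost every real matrix is *typical*, in the following sense. Its eigenvalues are simple, with distinct moduli apart from conjugate pairs. The arguments $\alpha,\alpha'$ of two non-real, non-conjugate eigenvalues satisfy the hypothesis of (F3), and $\inf_{j\ge1}j^2\|j\alpha\|_\pi>0$.

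Fact (F4) holds because the map from a matrix to its eigenvalues is a submersion wherever they are simple.

Now let $G$ be a $K\times K$ matrix with independent $N(0,1/K)$ entries, and let $K\to\infty$ along the even integers. Parity is needed only to quote [6].

- **(G1)** The operator norm of $G$ tends to $2$ in probability [7].
- **(G2)** With probability tending to $1$, the four eigenvalues of largest modulus are non-real. Their moduli tend to $1$ in probability [18, Theorems 1.1 and 1.3, Corollary 1.4].
- **(G3)** Any fixed subinterval of $(-1,1)$ of positive length contains a real eigenvalue with probability tending to $1$. Indeed, the number of such eigenvalues has mean of order $K^{1/2}$ [5] and fluctuations of order $K^{1/4}$ [6, Theorem 1.1].
- **(G4)** Given a real eigenvalue $\mu$, write $G=O\begin{pmatrix}\mu&b^{\mathsf T}\\0&G'\end{pmatrix}O^{\mathsf T}$, where $O$ is the reflection determined by the eigenvector. The Jacobian of this change of variables does not depend on $b$ [5].

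**Lemma 1.** *With probability tending to $1$, any two distinct real eigenvalues $\mu,\mu'$ of $G$ have unit eigenvectors whose inner product is at most $K^{-1/4}/|\mu-\mu'|$ in absolute value.*

*Proof.* In the basis of (G4), the eigenvectors are $(1,0)$ and $(b^{\mathsf T}e/(\mu'-\mu),e)$, where $e$ is a unit eigenvector of $G'$. When the expected number of pairs with $|b^{\mathsf T}e|>K^{-1/4}$ is computed in these variables, $b$ is an independent vector with $N(0,1/K)$ entries. Hence, this expectation is at most $2K^2e^{-\sqrt K/2}$. ∎

The same statement holds for left eigenvectors, by transposition.

## 4. Echo State Networks

We use the model of [4, Section 4], with two adjustments: the activation is a parameter, and the output cells have biases.

**Definition 1.** A *reservoir* with $K$ cells consists of an activation $\varphi:\mathbb R\to\mathbb R$, matrices $W_{in}\in\mathbb R^{K\times3}$ and $W\in\mathbb R^{K\times K}$, and an initial state $h^0\in\mathbb R^K$. Together with *output weights* $W_{out}\in\mathbb R^{2\times(K+1)}$, it evolves by
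$$h^{t+1}=\varphi\big(W_{in}(x^t:1)+Wh^t\big),\qquad y^{t+1}=\theta\big(W_{out}(h^{t+1}:1)\big).$$
Here $(x:1)$ is $x$ with a $1$ appended, and $\theta$ is the indicator of $[0,\infty)$. The input $x^t$ and the output $y^t$ each consist of a *data* bit followed by a *validation* bit.

The argument of $\theta$ is the *potential* of an output cell, and the cell *fires* when its potential is nonnegative.

Fix a *repetition number* $m\ge1$. A word $w=w_0\cdots w_{n-1}$ is presented by giving each pair $(w_i,1)$ for $m$ consecutive steps, followed by $(0,0)$ forever. The protocol of [4] is the case $m=1$. By *step $t$ after $w$*, we mean time $mn+t$.

The word is *accepted* (resp. *rejected*) in time $\tau$ if $y^\tau=(1,1)$ (resp. $y^\tau=(0,1)$) and $y^t=(0,0)$ for all $t\neq\tau$. A language is *decided* if its words are accepted and all other words are rejected. A reservoir is *universal* if every $L\subseteq\Sigma^*$ is decided for some choice of $W_{out}$.

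**Definition 2.** The *Gaussian reservoir* of size $K$, gain $g$ and input scale $\varepsilon$ is defined as follows. The entries of $W$ are $N(0,g^2/K)$, and
$$W_{in}=\varepsilon\,(U\mid V\mid B),\qquad h^0=\varepsilon H,$$
where $U,V,B,H\in\mathbb R^K$ have $N(0,1)$ entries. All these entries are independent.

By (G2), the spectral radius of $W$ tends to $g$. By (G1), $\|W\|<1$ with high probability when $g<1/2$.

We first consider the linear sigmoid $\sigma(x)=\min(1,\max(0,x))$.

**Theorem 2.** *Let $\varphi=\sigma$. For almost every $(W_{in},W)$ with $\|W\|<1$, and for every $h^0$, the languages decided by the reservoir have only $2^{O(n)}$ distinct intersections with $\Sigma^n$. In particular, some finite language is not decided.*

*Proof.* Let $b$ be the bias column of $W_{in}$. The map $h\mapsto\sigma(Wh+b)$ is a contraction. Write its fixed point as $\sigma(p)$, with $b=p-W\sigma(p)$. Since $b$ is a Lipschitz function of $p$, for almost every $b$ no coordinate of $p$ equals $0$ or $1$. The map is then affine near its fixed point. The nonzero eigenvalues of its linear part are those of a principal submatrix of $W$, which we may assume to be typical.

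Hence, there is $T$ such that the potential of the data cell at step $T+t$ after any nonempty word $w$ is
$$g_w(t)=\sum_{i=0}^{s}\operatorname{Re}\big(c_i\,z_i(w)\,\lambda_i^t\big),\qquad t\ge0.$$
Here $s\le K$, $\lambda_0=1$, and the moduli $|\lambda_i|$ are nonzero and distinct. The $c_i$ depend only on $W_{out}$, the $z_i(w)$ depend only on $w$, and both are real when $\lambda_i$ is real.

Suppose that $W_{out}$ decides a language. Then the data cell fires at most once on $w$, and it does so iff $w$ is accepted. Choose $N\ge1$ such that, whenever $\lambda_i$ is not a positive real, any $N$ consecutive integers contain some $t$ with $\operatorname{Re}(z\lambda_i^t)\ge|z\lambda_i^t|/4$. This is possible uniformly in $z$, with $z$ real if $\lambda_i$ is real.

Assume that $g_w(t_1)\ge0$. If all terms vanished, or if one term exceeded all the others in modulus by a factor $8K$ throughout $[t_1,t_1+N]$, the cell would fire again in $(t_1,t_1+N]$. Thus, two nonzero terms $i,j$ have moduli within a factor $8K$ of each other somewhere in this real interval. It follows that $t_1=a_{ij}+b_{ij}(w)+q$, where $|q|\le C$ and
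$$a_{ij}=\Big\lfloor\frac{\log|c_j/c_i|}{\log|\lambda_i/\lambda_j|}\Big\rfloor,\qquad b_{ij}(w)=\Big\lfloor\frac{\log|z_j(w)/z_i(w)|}{\log|\lambda_i/\lambda_j|}\Big\rfloor .$$

Consequently, $w$ is accepted iff the data cell fires by step $T$ after $w$, or one of these boundedly many candidates $t_1$ satisfies $t_1\ge0$ and $g_w(t_1)\ge0$. Regard the entries of $W_{out}$, the $a_{ij}$, and the real and imaginary parts of all $c_l\lambda_l^{a_{ij}}$ as independent variables. Their number does not depend on $n$. Each of the $O(n2^n)$ tests needed for $\Sigma^n$ is the sign of an affine function of them. There are at most $2^{K+1}$ possibilities for the set of vanishing $c_i$, so (F2) gives the bound. ∎

A simpler count limits the speed of every reservoir.

**Proposition 3.** *Fix a reservoir with $K$ cells and any activation. For almost every language $L$, in the coin-tossing measure, and for all large $n$, no output weights answer correctly on all of $\Sigma^n$ within time $f(n)=2^{2^n/(4K+4)}$.*

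*Proof.* The outputs on $\Sigma^n$ up to time $f(n)$ are given by the signs of at most $2^{n+1}f(n)$ linear functions of $W_{out}$. By (F2), at most $2^{2^{n-1}+O(n)}$ subsets of $\Sigma^n$ arise. The Borel–Cantelli lemma concludes the proof. ∎

## 5. Analytic Reservoirs

From now on, $\varphi$ is analytic near $0$, with
$$\varphi(x)=x+ax^k+O(x^{k+1}),\qquad a\ne0,\quad k\ge2. \tag{1}$$
For tanh, $k=3$ and $a=-1/3$. We first isolate conditions on $(W,U,V,B,H)$ that hold with high probability. We then study the reservoir under these conditions, as $\varepsilon\to0$.

### 5.1. Admissible weights

A real matrix $J$ is called *rotating* if its eigenvalues are simple and, in order of decreasing modulus, begin with two non-real pairs $\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2$ such that
$$r_1>r_2>\max(r_3,r_1^2)\qquad\text{and}\qquad r_1^m<1/2 .$$
Here $r_1=|\lambda_1|$, $r_2=|\lambda_2|$, and $r_3$ is the next largest modulus.

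Let $v_1,v_2$ be left eigenvectors for $\lambda_1,\lambda_2$, and let $E_1,E_2$ be the corresponding invariant real planes. A point $e_1+e_2\in E_1\oplus E_2$ has coordinates $(\zeta,\xi)=(v_1e_1,v_2e_2)\in\mathbb C^2$. Let $\mathcal Q$ be the seven-dimensional space of real quadratic forms spanned by $|\zeta|^2$ and the real and imaginary parts of $\zeta^2$, $\zeta\xi$ and $\zeta\bar\xi$.

A *fast mode* is a real left eigenvector $\ell$ whose eigenvalue $\mu$ lies in $(0,r_1r_2)$. Given $\kappa\in\mathbb R^K$, let $Q[J,\kappa,\ell]$ be the solution $Q\in\mathcal Q$ of
$$Q(\lambda_1\zeta,\lambda_2\xi)-\mu\,Q(\zeta,\xi)=\ell\big(\kappa\odot Je_1\odot(Je_1+2Je_2)\big). \tag{2}$$
It exists and is unique, because all eigenvalues of $Q\mapsto Q(\lambda_1\,\cdot,\lambda_2\,\cdot)$ on $\mathcal Q$ have modulus at least $r_1r_2$.

Put
$$u_0=V,\qquad u_1=U+V,\qquad P=(I-W)^{-1}B,\qquad \kappa_0=a\tbinom k2P^{\odot(k-2)}.$$
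Let $z_w^{lin}$ be the vector obtained from $H-P$ by applying $z\mapsto Wz+u_{w_i}$ exactly $m$ times for each successive letter $w_i$ of $w$.

**Definition 3.** The tuple $(W,U,V,B,H)$ is *admissible* if the following conditions hold:

- **(A1)** $W$ is rotating.
- **(A2)** $W$ has fast modes $\ell_1,\dots,\ell_8$ such that all numbers $\ell_ju_0$, $\ell_ju_1$ and $\ell_j(H-P)$ are positive, and such that the forms $Q[W,\kappa_0,\ell_j]$ span $\mathcal Q$ and satisfy a linear relation with positive coefficients.
- **(A3)** $\inf_{w\in\Sigma^*}|v_1z_w^{lin}|>0$.

These conditions are open. The next lemma shows that the spanning requirement is generic.

**Lemma 4.** *For almost every $(W,B)$ with $W$ rotating, any seven fast modes with distinct eigenvalues yield linearly independent forms $Q[W,\kappa_0,\ell]$.*

*Proof.* We may assume $K\ge11$. Change variables from $(W,B)$ to $(W,P)$. By Fubini's theorem, it suffices to fix a vector $\kappa$ with no zero entry and to prove the claim for almost every $W$.

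Write $W=M\operatorname{diag}(s_1,\dots,s_K)M^{-1}$ over $\mathbb C$, with $(s_1,\dots,s_4)=(\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2)$ and with the seven modes in positions $5,\dots,11$. Let $M_i$ be the columns of $M$, and let $M^j$ be the rows of $M^{-1}$. Solve (2) monomial by monomial. Up to nonzero factors, the determinant of the seven forms is
$$\det\left[\frac{M^j(\kappa\odot M_i\odot M_{i'})}{s_is_{i'}-s_j}\right],$$
where $5\le j\le11$ and $(i,i')$ ranges over the seven pairs with $i\le2$ and $i\le i'\le4$.

We show that this rational function of $(M,s)$ is not identically zero. First, no numerator is identically zero. Indeed, take $\kappa\odot M_i=(n)_{n\le K}$ and, if $i'\neq i$, take $\kappa\odot M_{i'}=(n^2)_{n\le K}$. Then $\kappa\odot M_i\odot M_{i'}$ is not in the span of these columns, so it can be chosen as $M_j$, which makes the numerator equal to $1$. Next, fix $M$ for which all numerators are nonzero, and fix $s_1,\dots,s_4$ for which the seven products are distinct. Let $s_5,\dots,s_{11}$ tend to these seven products, respectively. The diagonal entries diverge while the others stay bounded, so the determinant is eventually nonzero.

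Its zero set therefore has complex dimension at most $K^2+K-1$. This set is invariant under rescaling the $K$ columns of $M$, an operation that does not change $W$. Hence, the corresponding matrices $W$ lie in a proper algebraic subset of $\mathbb C^{K\times K}$, whose real points form a null set. ∎

**Proposition 5.** *Let $0<g<1$ and $g^m<1/2$. The Gaussian tuple is admissible with probability tending to $1$ as the even integer $K$ tends to infinity.*

*Proof.* Condition (A1) follows from (G2) and (F4), since $r_1,r_2\to g$ and $g^2<g$.

For (A3), put $\Lambda=\lambda_1^m$, $X=v_1(H-P)$, and $A_x=(1+\lambda_1+\dots+\lambda_1^{m-1})v_1u_x$ for $x\in\Sigma$. For $|w|=n$, we have
$$v_1z_w^{lin}=\Lambda^nX+\sum_{i<n}\Lambda^{n-1-i}A_{w_i}.$$
Given $(W,B)$, the complex variables $X$, $A_0$ and $A_1-A_0$ are independent and have densities. Thus, each of the displayed numbers is almost surely nonzero. Their limit points as $n\to\infty$ lie in
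$$\frac{A_0}{1-\Lambda}+(A_1-A_0)S,\qquad S=\Big\{\sum_{i\ge0}x_i\Lambda^i:x_i\in\Sigma\Big\}.$$
The set $S$ has area zero, as it is covered by $2^n$ discs of radius $O(|\Lambda|^n)$. Hence, $0$ is almost surely not a limit point, and (A3) holds.

For (A2), fix $N$ and choose $8N$ disjoint compact subintervals of $(0,g^2)$ of positive length. By (G3), with probability tending to $1$, each contains an eigenvalue of $W$ and lies below $r_1r_2$. Take the smallest eigenvalue in each, and a unit left eigenvector $\ell_j$ for it. By Lemma 1, the Gram matrix of these vectors tends to the identity in probability.

Split the vectors into $N$ blocks of eight. By Lemma 4, the forms of each block span $\mathcal Q$ and satisfy a relation in which no coefficient vanishes. We make these coefficients positive by changing the signs of some $\ell_j$, in a way that depends only on $(W,B)$. A block then satisfies (A2) as soon as each of its vectors satisfies
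$$\ell_jU>0,\qquad\ell_jV>0,\qquad\ell_jH>\frac{|\ell_jB|}{1-g^2},$$
because $\ell_jP=\ell_jB/(1-\mu_j)$, where $\mu_j$ is the eigenvalue of $\ell_j$.

Given $(W,B)$, the variables $\ell_jU,\ell_jV,\ell_jH$ are within total variation distance $o(1)$ of independent standard Gaussians, where $o(1)$ depends only on $W$. For independent variables, the blocks are independent, and each meets the above inequalities with probability
$$\prod_j\tfrac14\Pr\Big(N(0,1)>\frac{|\ell_jB|}{1-g^2}\Big).$$
This expression does not depend on the chosen signs. Now average over $B$, using the same approximation for the $\ell_jB$ with their original signs. All blocks fail with probability at most $(1-\pi_0)^N+o(1)$, where $\pi_0>0$ depends only on $g$. Since $N$ is arbitrary, the result follows. ∎

### 5.2. Relaxation towards the rest point

Fix $(W,B)$ with $W$ rotating. Put
$$\varphi_\varepsilon(x)=\varphi(\varepsilon x)/\varepsilon=x+\varepsilon^{k-1}\chi_\varepsilon(x).$$
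Then $\chi_\varepsilon(x)\to ax^k$ uniformly on compact subsets of $\mathbb C$. By the implicit function theorem, there is $P_\varepsilon\to P$ such that $P_\varepsilon=W\varphi_\varepsilon(P_\varepsilon)+B$. The *rest point* is $h^*=\varepsilon\varphi_\varepsilon(P_\varepsilon)$.

In the variable $z=(h-h^*)/\varepsilon$, the initial state is $z^0=H-\varphi_\varepsilon(P_\varepsilon)$, and one step is given by
$$F_u(z)=\varphi_\varepsilon(P_\varepsilon+Wz+u)-\varphi_\varepsilon(P_\varepsilon).$$
Here $u=u_x$ while the letter $x$ is being read, and $u=0$ after the input. We write $F$ for the latter map, and $z_w$ for the state at the end of the word $w$. Taylor's formula gives
$$F(z)=Jz+\varepsilon^{k-1}\big(\kappa\odot Jz\odot Jz+O(\|z\|^3)\big), \tag{3}$$
where $J=\Gamma W$, $\Gamma=\operatorname{diag}\varphi_\varepsilon'(P_\varepsilon)\to I$, and $\kappa\to\kappa_0$.

For small $\varepsilon$, the matrix $J$ is rotating. From now on, eigenvalues and eigenvectors refer to $J$. They are continued from those of $W$, with one coordinate of each eigenvector fixed at $\pm1$. We write $Q_\ell=Q[J,\kappa,\ell]$.

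We treat $\omega=(z^0,u_0,u_1)$ as a variable in the open ball $\Omega\subseteq\mathbb R^{3K}$ with center $0$ and some integer radius $R$. Choose a rational $\gamma$, independent of $\varepsilon$, such that at $\varepsilon=0$
$$\gamma>r_1,\qquad\gamma^m<1/2,\qquad\gamma^3<r_1r_2 .$$
In particular, $\gamma^2<r_2$.

Equip $\mathbb C^K$ with the maximum norm in an eigenbasis of $W$. The maps $F_u$ converge to $z\mapsto Wz+u$. Hence, there are a ball $\mathcal B$ centered at $0$ and a threshold $\varepsilon_1=\varepsilon_1(W,B,R)>0$ with the following property. For $\varepsilon<\varepsilon_1$ and $\omega\in\Omega$, the ball $\mathcal B$ contains $z^0$, and the maps $F,F_{u_0},F_{u_1}$ preserve both $\mathcal B$ and $2\mathcal B$ and are holomorphic $\gamma$-contractions of $2\mathcal B$. We decrease $\varepsilon_1$ when needed below.

**Lemma 6.** *There are bounded holomorphic functions $\psi_1,\psi_2$ on $2\mathcal B$ with $\psi_i(z)=v_iz+O(\varepsilon^{k-1}\|z\|^2)$ and the following property. For each fast mode $\ell$ continued from $W$, with eigenvalue $\mu$, there is $\nu<r_1r_2$ such that, for real $z\in\mathcal B$ and $t\ge0$,*
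$$\ell F^t(z)=\mu^t\ell z+\varepsilon^{k-1}\Big(Q_\ell\big(\lambda_1^t\psi_1(z),\lambda_2^t\psi_2(z)\big)+O(\nu^t)\Big).$$
*The number $\nu$ and the implied constants do not depend on $\varepsilon$.*

*Proof.* We have $\|F^t(z)\|\le\gamma^t\|z\|$. By (3), each left eigenvector $v$ with eigenvalue $\lambda$ satisfies
$$vF^{t+1}(z)=\lambda\,vF^t(z)+O(\varepsilon^{k-1}\gamma^{2t}\|z\|^2).$$
Since $r_i>\gamma^2$ for $i=1,2$, the limit $\psi_i(z)=\lim_t\lambda_i^{-t}v_iF^t(z)$ exists uniformly and has the stated form. Moreover, $v_iF^t(z)=\lambda_i^t\psi_i(z)+O(\gamma^{2t})$.

Choose $\varrho$ with $\max(\gamma^2,r_3)<\varrho<r_2$. The same recurrence shows that the coordinates outside $E_1\oplus E_2$ are $O(\varrho^t)$. Thus, for real $z$,
$$F^t(z)=e_1^t+e_2^t+O(\varrho^t),$$
where $e_1^t+e_2^t$ has coordinates $(\lambda_1^t\psi_1(z),\lambda_2^t\psi_2(z))$.

Next, choose $\nu$ with $\max(\gamma^3,r_2^2,r_1\varrho,\mu)<\nu<r_1r_2$. Both $\varrho$ and $\nu$ are chosen at $\varepsilon=0$, and the inequalities persist for small $\varepsilon$. Substituting in (3) gives
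$$\ell F^{t+1}(z)=\mu\,\ell F^t(z)+\varepsilon^{k-1}\Big(\ell\big(\kappa\odot Je_1^t\odot(Je_1^t+2Je_2^t)\big)+O(\nu^t)\Big).$$
Let $\epsilon_t$ be the difference between $\ell F^t(z)$ and the two main terms of the statement. By (2), we have $\epsilon_{t+1}=\mu\epsilon_t+O(\varepsilon^{k-1}\nu^t)$. Since $\epsilon_0=O(\varepsilon^{k-1})$ and $\mu<\nu$, the claim follows. ∎

### 5.3. Phases of words

Put $Z_w=\psi_1(z_w)$, and let $\Omega'$ be the set of $\omega\in\Omega$ such that $\inf_w|Z_w|>0$. This set is open, because $Z_w$ is Lipschitz in $\omega$, uniformly in $w$.

For $\omega\in\Omega'$, the *phase* of $w$ is $\beta_w=\arg Z_w$. Let $\alpha=\arg\lambda_1$ and $\alpha'=\arg\lambda_2$. If $w'$ is the suffix of length $n$ of $w$, then contraction gives
$$\|\beta_w-\beta_{w'}\|_\pi\le C\gamma^{mn}, \tag{4}$$
where $C$ depends on $\omega$ only through a lower bound on $\inf_w|Z_w|$. Put $d=\log2/\log(\gamma^{-m})<1$, and fix an integer $p\ge4$ with $p(1-d)\ge2$.

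A time $\tau$ is called *$(w,T)$-clear* if
$$\|(\beta_w+\tau\alpha)-(\beta_{w'}+t\alpha)\|_\pi>t^{-p}\quad\text{for all }(w',t)\ne(w,\tau)\text{ with }t\ge T.$$

**Definition 4.** The reservoir is *separated* if $\omega\in\Omega'$, the matrix $J$ is typical, and every word $w$ satisfies the following conditions:

1. $\psi_2(z_w)\neq0$;
2. the upper density of the $(w,T)$-clear times tends to $1$ as $T\to\infty$.

**Lemma 7.** *Fix $\varepsilon$ and $R$. For almost every $(W,B)$ such that $W$ is rotating and $\varepsilon<\varepsilon_1(W,B,R)$, and for almost every $\omega\in\Omega'$, the reservoir is separated.*

*Proof.* The pair $(W,B)$ is the image of $(J,P_\varepsilon)$ under a fixed smooth map, namely $W=\Gamma^{-1}J$ and $B=P_\varepsilon-W\varphi_\varepsilon(P_\varepsilon)$. This map sends null sets to null sets, so $J$ is typical for almost every $(W,B)$. Fix such a pair. Note that $\alpha$ does not depend on $\omega$.

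The function $\psi_2(z_w)$ is analytic in $\omega$. Its derivative with respect to $z^0$ at $\omega=0$ is $\lambda_2^{m|w|}v_2\neq0$. By (F1), the first condition holds almost everywhere. We prove the second one in three steps.

*Step 1: distinct phases vary at distinct speeds.* Put $\Lambda=\lambda_1^m$, $X=v_1z^0$, and $A_x=(1+\dots+\lambda_1^{m-1})v_1\Gamma u_x$. The linear map $\omega\mapsto(X,A_0,A_1)$ is onto $\mathbb C^3$. For $|w|=n$, the expansion at $\omega=0$ is
$$Z_w=\Lambda^n(X+a_w)+O(\|\omega\|^2),\qquad a_w=\sum_{i<n}\Lambda^{-i-1}A_{w_i}.$$
The linear forms $a_w$ in $(A_0,A_1)$ are pairwise distinct. Indeed, the sum of their two coefficients determines $n$. The coefficient of $A_1$ then determines $w$, since $|\Lambda|<1/2$.

Choose a real vector $e$ with $v_1e=1$, and let $\partial$ denote differentiation with respect to $z^0$ in direction $e$. Then $\partial\beta_w=\operatorname{Im}(\partial Z_w/Z_w)$ wherever $Z_w\ne0$. When $X+a_w\neq0$, we have
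$$\lim_{s\to0^+}s\,(\partial\beta_w)(s\omega)=\operatorname{Im}\frac1{X+a_w}.$$
These limits are nonzero and pairwise distinct as functions of $\omega$. Consequently, the functions
$$|Z_w|^2\,\partial\beta_w\qquad\text{and}\qquad|Z_wZ_{w'}|^2\,\partial(\beta_w-\beta_{w'})\quad(w'\ne w),$$
which are analytic on all of $\Omega$, are not identically zero. By (F1), almost every $\omega_0\in\Omega'$ is a zero of none of them.

*Step 2: collisions with other words.* Fix $w$ and such a point $\omega_0$. Near $\omega_0$, contraction gives $|\partial\beta_{w'}|\le C\gamma^{m|w'|}$. Hence, there is a box around $\omega_0$, with one edge parallel to $e$, on which
$$c\le|\partial(\beta_w-\beta_{w'})|\le C\qquad\text{for all }w'\ne w.$$
For long words $w'$, the lower bound follows from $\partial\beta_w\neq0$. For the finitely many others, it follows from Step 1.

Draw $\omega$ uniformly from this box. Integrating along $e$ shows that $\Pr(\|\beta_w-\beta_{w'}+x\|_\pi\le\delta)\le C\delta$, uniformly in $w'\ne w$ and $x\in\mathbb R$. For $\delta\le1$, let $n$ be the least integer such that $n>|w|$ and $\gamma^{mn}\le\delta$. By (4), every longer word can be replaced by its suffix of length $n$, which differs from $w$, at the cost of replacing $\delta$ by $C\delta$. The union bound gives
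$$\Pr\big(\exists w'\ne w:\ \|\beta_w-\beta_{w'}+x\|_\pi\le\delta\big)\le C2^n\delta\le C\delta^{1-d}.$$

Apply this with $x=(\tau-t)\alpha$ and $\delta=t^{-p}$, and sum over $t\ge T$. Each $\tau$ fails to be $(w,T)$-clear because of some $w'\neq w$ with probability at most $C/T$. By Fatou's lemma, the lower density of these times has expectation at most $C/T$. This lower density is non-increasing in $T$, so it tends to $0$ almost everywhere in the box. Countably many boxes cover almost all of $\Omega'$.

*Step 3: collisions of $w$ with itself.* Suppose that $\|(\tau-t)\alpha\|_\pi\le t^{-p}$, with $t\ge T$ and $t\ne\tau$. Since $J$ is typical, $\|j\alpha\|_\pi\ge c/j^2$ for $j\geq1$. For large $T$, this excludes $t>\tau$.

For fixed $t$, the integers $j\ge0$ with $\|j\alpha\|_\pi\le t^{-p}$ include $0$ and are at mutual distance at least $ct^{p/2}\ge ct^2$. Thus, at most $CN/t^2$ times $\tau\in(t,N]$ are affected by $t$. Summing over $t\ge T$, the affected times have upper density at most $C/T$. Together with Step 2, this proves the second condition. ∎

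### 5.4. Output weights

Now fix an admissible tuple, and choose $R$ such that $(H-P,u_0,u_1)\in\Omega$. As $\varepsilon\to0$, we have $z_w\to z_w^{lin}$ uniformly in $w$. By (A3) and Lemma 6, for small $\varepsilon$ we have $|Z_w|\ge c$, with $c$ independent of $w$ and $\varepsilon$.

For $\vartheta\in[0,\pi]$ and $q\in\{1,16\}$, consider the form
$$S_{\vartheta,q}(\zeta,\xi)=\operatorname{Re}(e^{-i\vartheta}\zeta)\operatorname{Re}\xi-q\,\big(\operatorname{Im}(e^{-i\vartheta}\zeta)\big)^2\ \in\ \mathcal Q .$$
For small $\varepsilon$, the forms $Q_{\ell_1},\dots,Q_{\ell_8}$ given by (A2) still span $\mathcal Q$ and satisfy a positive relation. Express $-S_{\vartheta,q}$ in terms of the first seven, and add a large fixed multiple of this relation. We obtain coefficients such that
$$\sum_{j=1}^8c_j(\vartheta,q)\,Q_{\ell_j}=-S_{\vartheta,q},\qquad1\le c_j(\vartheta,q)\le C, \tag{5}$$
with $C$ independent of $\varepsilon$. The $c_j$ are trigonometric polynomials in $\vartheta$.

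Let $W_{out}(\vartheta)$ be the output weights whose potentials are
$$-\sum_{j=1}^8c_j(\vartheta,q)\,\ell_jz,\qquad z=(h-h^*)/\varepsilon,$$
with $q=1$ for the validation cell and $q=16$ for the data cell. These are affine functions of $h$, as required. We say that the network is *silent* when both potentials are strictly negative.

Put $\rho=(r_2/r_1)^{1/2}<1$. The following lemma describes when the output cells fire.

**Lemma 8.** *For all sufficiently small $\varepsilon$, there are integers $C_0,C_1,T_0$ such that, with $\delta_t=C_0\rho^t$ and $b_t=C_1\rho^{(1-d)t}$, the following hold.*

*(i) For all $\vartheta$ and $w$, the network is silent during the input and at all steps $t<T_0$ after $w$.*

*(ii) The network is silent at step $t$ after $w$ whenever $\|\beta_w+t\alpha-\vartheta\|_\pi>\delta_t$.*

*(iii) The closed set $D_t=\{\vartheta\in[0,\pi]:\inf_w\|\beta_w+t\alpha-\vartheta\|_\pi\le\delta_t\}$ has measure at most $b_t$, and $\sum_{t\ge T_0}b_t<1$.*

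*(iv) Let $\psi_2(z_w)\ne0$, and let $\tau$ be sufficiently large, depending on $w$ and $\varepsilon$, with $\cos\arg(\lambda_2^\tau\psi_2(z_w))\ge1/2$. Put $\Delta_\tau=|\psi_2(z_w)/Z_w|^{1/2}\rho^\tau$, and suppose that*
$$\vartheta\equiv\beta_w+\tau\alpha+s\Delta_\tau\pmod{2\pi}.$$
*Then the output at step $\tau$ after $w$ is $(1,1)$ if $s\in[0,\frac18]$, and $(0,1)$ if $s\in[\frac38,\frac12]$. In both cases, the two potentials are nonzero.*

*Proof.* Let $c_0>0$ be the least of the numbers in (A2), and let $\mu_j$ be the eigenvalue of $\ell_j$. Uniformly on $\mathcal B$, we have $\ell_jF_u(z)=\mu_j\ell_jz+\ell_ju+o(1)$ as $\varepsilon\to0$. Since $\mu_j>0$, induction gives $\ell_jz\ge c_0/2$ for the initial state and for every state reached during an input. By (5), the network is silent in these states.

Put $\zeta=\lambda_1^tZ_w$ and $\xi=\lambda_2^t\psi_2(z_w)$. By Lemma 6 and (5), the potential at step $t$ after $w$ is
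$$-\sum_jc_j\mu_j^t\,\ell_jz_w+\varepsilon^{k-1}\big(S_{\vartheta,q}(\zeta,\xi)+O(\nu^t)\big), \tag{6}$$
for some $\nu<r_1r_2$. The first term is negative. The expression in parentheses is at most
$$C(r_1r_2)^t-c\,r_1^{2t}\sin^2(\beta_w+t\alpha-\vartheta).$$
This proves (ii), with $C_0$ independent of $\varepsilon$.

By (4), for each $n$ the set $D_t$ is covered by $2^{n+1}$ arcs of $\mathbb R/\pi\mathbb Z$ of radius $\delta_t+C\gamma^{mn}$. Choosing $\gamma^{mn}$ comparable to $\rho^t$ gives $|D_t|\le b_t$, with $C_1$ independent of $\varepsilon$. As $\rho$ stays bounded away from $1$, we can choose $T_0$ in (iii) independently of $\varepsilon$ as well.

For $t<T_0$, the first term of (6) is at most $-c_0\mu_1^{T_0}/2$, whereas the second is $O(\varepsilon^{k-1})$. This proves (i) for small $\varepsilon$.

For (iv), fix $\varepsilon$ and $w$, and note that $\Delta_\tau^2=|\xi/\zeta|$ at $t=\tau$. Divide (6) by $\varepsilon^{k-1}|\zeta\xi|$, which is a constant multiple of $(r_1r_2)^\tau$. Since $\mu_j,\nu<r_1r_2$, the quotient is
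$$\cos\arg\xi-qs^2+o(1)\qquad(\tau\to\infty),$$
uniformly for $s\in[0,\frac12]$. For $s\le\frac18$, its main part is at least $\frac14$ for both values of $q$. For $s\in[\frac38,\frac12]$, it is at least $\frac14$ when $q=1$, and at most $-\frac54$ when $q=16$. ∎

## 6. Universality

In this section, we choose the angle $\vartheta$. Assume that the reservoir is separated and satisfies the conclusions of Lemma 8.

A *stage* is a pair $(I,T)$, where $I\subseteq[0,\pi]$ is a closed interval with rational endpoints, $T\ge T_0$, and
$$\sum_{t\ge T}b_t<|I|/2 .$$
For instance, $([0,3],T_0)$ is a stage. Let $w$ be a word and let $x\in\Sigma$. A stage $(I',T')$ *extends* $(I,T)$ *by $(w,x)$ at step $\tau$* if $I'\subseteq I$, $|I'|\le|I|/2$, $T\le\tau<T'$, and the following hold:

- **(E1)** For every $\vartheta\in I'$, the output at step $\tau$ after $w$ is $(x,1)$, with both potentials nonzero.
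- **(E2)** For each $t\in[T,T')$, the infimum of $\|\beta_{w'}+t\alpha-\vartheta\|_\pi$ over all $\vartheta\in I'$ and all $w'$ with $(w',t)\ne(w,\tau)$ exceeds $\delta_t$.

By Lemma 8(ii), an extension produces exactly one output among all words and all steps in $[T,T')$.

**Lemma 9.** *Every stage has an extension by every pair $(w,x)$.*

*Proof.* Let $(I,T)$ be a stage, and put $\eta=|I|/(18\pi)$. By separation, there is $T_1\ge T$ such that the $(w,T_1)$-clear times have upper density greater than $1-\eta$, and such that $t^{-p}>2\delta_t$ for all $t\ge T_1$. The open set
$$\mathcal O=\operatorname{int}I\setminus\bigcup_{T\le t<T_1}D_t$$
has measure greater than $|I|/2$. It therefore contains a finite union $\mathcal O'$ of compact intervals with $|\mathcal O'|\ge|I|/3$.

Let $\vartheta_\tau\in[0,2\pi)$ be congruent to $\beta_w+\tau\alpha$ modulo $2\pi$. By (F3), the times $\tau$ such that
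$$\vartheta_\tau\in\mathcal O'\qquad\text{and}\qquad\cos\arg(\lambda_2^\tau\psi_2(z_w))\ge1/2$$
have density $|\mathcal O'|/(6\pi)\ge\eta$. Hence, infinitely many of them are $(w,T_1)$-clear.

Take such a time $\tau\ge T_1$, and put $T'=\tau^2$. Let $I'$ be a rational subinterval, of length at least $\Delta_\tau/16$, of $\vartheta_\tau+[0,\frac18]\Delta_\tau$ if $x=1$, or of $\vartheta_\tau+[\frac38,\frac12]\Delta_\tau$ if $x=0$. Recall that $\Delta_\tau$ is a constant multiple of $\rho^\tau$. If $\tau$ is large enough, we thus have
$$I'\subseteq\mathcal O,\qquad|I'|\le|I|/2,\qquad\Delta_\tau<\tfrac12\tau^{-2p},\qquad\sum_{t\ge\tau^2}b_t<\Delta_\tau/32 .$$
In particular, $(I',T')$ is a stage. Condition (E1) follows from Lemma 8(iv).

For $T\le t<T_1$, condition (E2) holds because the compact interval $I'$ is disjoint from $D_t$. For $T_1\le t<\tau^2$ and $(w',t)\ne(w,\tau)$, the clearness of $\tau$ gives
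$$\|\beta_{w'}+t\alpha-\vartheta\|_\pi>t^{-p}-\Delta_\tau>t^{-p}/2>\delta_t$$
for all $\vartheta\in I'$. This proves (E2). ∎

Let $w^1,w^2,\dots$ be the enumeration of $\Sigma^*$ by length and then lexicographically.

> **Procedure 1.** *Input:* a language $L$.
>
> 1. Start with the stage $([0,3],T_0)$.
> 2. For $i=1,2,\dots$, replace the current stage by an extension by $(w^i,x)$, where $x=1$ if $w^i\in L$ and $x=0$ otherwise.
> 3. Let $\vartheta_L$ be the unique point common to all the intervals. The output weights are $W_{out}(\vartheta_L)$.

We can now prove the main result.

**Theorem 10.** *Let $\varphi$ satisfy (1), and let $0<g<1$ and $m\ge1$ satisfy $g^m<1/2$. For every $\eta>0$ and every sufficiently large even $K$, there is $\varepsilon_K>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_K]$, the Gaussian reservoir of size $K$, gain $g$ and input scale $\varepsilon$ is universal with probability at least $1-\eta$.*

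*Proof.* Consider first a separated reservoir that satisfies the conclusions of Lemma 8, and let $L$ be any language. By Lemma 9, Procedure 1 is well defined. Use the output weights $W_{out}(\vartheta_L)$.

By Lemma 8(i), the network is silent during every input and before step $T_0$ after it. Every later step belongs to the interval $[T,T')$ of exactly one extension. By (E2) and Lemma 8(ii), the network is therefore always silent on $w^i$, except at the step chosen in the $i$-th extension. By (E1), its output at this step is $(1,1)$ if $w^i\in L$, and $(0,1)$ otherwise. Hence, it decides $L$.

It remains to estimate the probability of these hypotheses. By Proposition 5, for large even $K$ the tuple is admissible with probability at least $1-\eta/2$. For each admissible tuple, there is $\varepsilon_2>0$ such that, for all $\varepsilon<\varepsilon_2$, we have $\varepsilon<\varepsilon_1$, $\omega\in\Omega'$, and the conclusions of Lemma 8. All estimates are locally uniform in the tuple, so the thresholds and auxiliary constants can be chosen as Borel functions of it. Choose $\varepsilon_K$ such that, with probability at least $1-\eta$, the tuple is admissible and $\varepsilon_2>\varepsilon_K$.

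Now fix $\varepsilon\le\varepsilon_K$. Given $(W,B)$, the map $(H,U,V)\mapsto\omega$ is an affine bijection, so $\omega$ has a density. Apply Lemma 7 for each integer $R$. On the preceding event, the reservoir is almost surely separated, and hence universal. ∎

For the standard activation, Theorem 10 applies to reservoirs that are global contractions.

**Corollary 11.** *Let $\varphi=\tanh$, $m=1$, $0<g<1/2$ and $\eta>0$. For all large even $K$ and all sufficiently small $\varepsilon$, the following two properties hold together with probability at least $1-\eta$.*

*(i) The reservoir has the echo state property: under any input sequence, any two trajectories approach each other exponentially fast.*

*(ii) The reservoir decides every language, for suitable output weights.*

*Proof.* Point (i) follows from (G1), since tanh is $1$-Lipschitz. Point (ii) is Theorem 10. ∎

Finally, we show that the construction is effective. A real number is *computable from the reservoir* if some algorithm approximates it to any precision, given oracle access to approximations of $W_{in}$, $W$ and $h^0$. The algorithm may contain finitely many rational constants that depend on the reservoir.

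**Corollary 12.** *Suppose in addition that $\varphi$ is computable. On the event of Theorem 10, the output weights can be chosen so that the following hold.*

*(i) Relative to the reservoir, $L$ and its output weights are Turing equivalent. In particular, every computable language is decided by output weights that are computable from the reservoir.*

*(ii) There is a single time bound, computable from the reservoir, within which all languages are decided.*

*Proof.* The rest point, the simple eigenvalues of $J$ and their normalized eigenvectors are computable from the reservoir. So are the values of $\psi_1$ and $\psi_2$, which are limits with a known geometric rate, and so is the map $\vartheta\mapsto W_{out}(\vartheta)$. Multiplying the output weights by $\varepsilon$ changes no output and removes any need to know $\varepsilon$ separately.

By (4), each infimum in (E2) can be computed to any precision from finitely many words. Apart from rational comparisons, the definition of an extension thus consists of finitely many strict inequalities between computable numbers. It is therefore semi-decidable. By Lemma 9, a dovetailed search over the triples $(I',T',\tau)$ always finds an extension. Since the intervals halve in length, Procedure 1 computes $\vartheta_L$ from $L$ and the reservoir.

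Conversely, no potential ever equals zero. The outputs can thus be computed from the weights, which gives $L$. This proves (i).

For (ii), the first $i$ extensions depend only on the first $i$ membership bits of $L$. Run the search for all $2^i$ possibilities, and take the largest step obtained. ∎

Lemma 9 does not require $w$ to be a new word. Hence, the same procedure realizes any function $f:\Sigma^*\to\Sigma^*$. It suffices to extend by $(w,x)$ successively for each bit $x$ of $f(w)$. The data bits emitted when the validation cell fires then spell $f(w)$.

## 7. Conclusion

We have answered the question of Cabessa and Strozecki on the computational universality of random echo state networks. With linear-sigmoid cells, almost every contractive reservoir fails on some finite language. With tanh cells and a small input scale, a typical large reservoir decides all languages through its output weights alone. The difference lies near the rest point. There, the linear sigmoid is exactly affine, whereas an analytic nonlinearity creates the quadratic terms on which the readout relies.

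In the hierarchies of [1, 4], the power of a network comes from information placed in its recurrent part, which also contains the circuits that decode this information. Here, the recurrent part is independent of the task. The language is stored in one angle, and it is decoded by the relaxation of the reservoir to equilibrium. In particular, the echo state property puts no restriction on which languages can be decided exactly.

The result has clear limits. The output weights are real numbers of unbounded precision, and we claim no tolerance to noise. The scale $\varepsilon_K$ depends on the size of the reservoir and is not explicit. Our time bound is computable from the reservoir, but we have no explicit estimate for it, and Proposition 3 rules out anything below doubly exponential time for almost all languages.

For future work, it would be interesting to know whether universality persists at an input scale independent of $K$, and whether the condition $g<1/2$ is sharp when $m=1$. Another question is to characterize the languages that a random reservoir decides in polynomial time.

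## References

1. J. L. Balcázar, R. Gavaldà, H. T. Siegelmann. Computational power of neural networks: a characterization in terms of Kolmogorov complexity. *IEEE Trans. Inform. Theory* 43 (1997), 1175–1183.
2. Y. Bugeaud. *Approximation by Algebraic Numbers*. Cambridge University Press, 2004. (Background for the Diophantine bound in (F4).)
3. J. Cabessa, H. T. Siegelmann. The super-Turing computational power of plastic recurrent neural networks. *Int. J. Neural Syst.* 24 (2014), 1450029.
4. J. Cabessa, Y. Strozecki. Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks. arXiv:2309.17032, 2023.
5. A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7 (1994), 247–267.
6. W. FitzGerald, N. Simm. Fluctuations and correlations for products of real asymmetric random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 59 (2023). arXiv:2109.00322.
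7. S. Geman. A limit theorem for the norm of random matrices. *Ann. Probab.* 8 (1980), 252–261.
8. L. Gonon, L. Grigoryeva, J.-P. Ortega. Approximation bounds for random neural networks and reservoir systems. *Ann. Appl. Probab.* 33 (2023), 28–69.
9. L. Grigoryeva, J.-P. Ortega. Echo state networks are universal. *Neural Networks* 108 (2018), 495–508.
10. B. Hammer, P. Tiňo. Recurrent neural networks with small weights implement definite memory machines. *Neural Comput.* 15 (2003), 1897–1929.
11. H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
12. J. Kilian, H. T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Inform. and Comput.* 128 (1996), 48–56.
13. A. Lewandowski, M. C. Machado, D. Schuurmans. Universal computation is intrinsic to language model decoding. arXiv:2601.08061, 2026.
14. W. Maass, P. Joshi, E. D. Sontag. Computational aspects of feedback in neural circuits. *PLoS Comput. Biol.* 3 (2007), e165.
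15. J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. *Proc. SODA* 2014, 366–379.
16. B. Paaßen, A. Schulz, T. C. Stewart, B. Hammer. Reservoir memory machines as neural computers. arXiv:2009.06342, 2020.
17. M. Pollicott, K. Simon. The Hausdorff dimension of $\lambda$-expansions with deleted digits. *Trans. Amer. Math. Soc.* 347 (1995), 967–983.
18. B. Rider, C. D. Sinclair. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24 (2014), 1621–1651.
19. H. T. Siegelmann, E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.* 131 (1994), 331–360.
20. H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50 (1995), 132–150.
21. E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comput. System Sci.* 45 (1992), 20–48.
22. D. Yarotsky. Elementary superexpressive activations. *Proc. ICML* 2021.
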